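# Safety of Unknown Controllable Systems from Logarithmically Many Exact State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Safety under intermittent feedback is usually certified by a maximum dwell time, so the number of measurements grows linearly with the horizon $T$. This paper determines how far learning can reduce that number. The dynamics are time-invariant, and some sampled-data controller is assumed to satisfy compact state and input constraints with a margin. For a fully actuated system with known control effectiveness and unknown Lipschitz drift, $\log_2T+O(1)$ exact measurements, taken at times chosen by the controller, are shown to suffice. Successive dwell times $\tau_k$ can eventually be sustained if $\sum_k2^{-k}\tau_k<\infty$. A class of planar systems shows that both statements are sharp. With noise of small size $\delta$ and Lipschitz constant $L$, a calibration using $\log_2\ln(1/\delta)+O(1)$ measurements protects against an unannounced outage of length $L^{-1}\ln(1/\delta)-O(1)$. Finally, sufficiently smooth but otherwise unknown systems are considered whose linearizations are uniformly controllable in small time. For these, $O(\log T)$ exact measurements reproduce any robustly safe sampled feedback law to a prescribed accuracy, at any relative degree. This order is also optimal in the worst case.

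## I. Introduction

Control barrier functions (CBFs) turn a state constraint into an input constraint [1], and evaluating that constraint requires the state. When feedback is lost, the state must be predicted, and the prediction error can grow exponentially. Safety is then certified by a maximum dwell time after which feedback must return [2], [3]. Sweatland, Patil, and Dixon [2] learn the unknown drift online with a deep neural network (DNN) and use it for prediction during outages. Their dwell time is logarithmic in $1/\Delta_U$, where $\Delta_U$ is a uniform bound on the model error. Their work raises the question of how far learning can replace feedback, that is, how quickly the safe dwell time can grow as measurements accumulate.

Sparing use of feedback is the subject of minimum attention control [4] and self-triggered control [5], [6]. Model-based networked control [7] and event-triggered learning [8] lengthen the time between updates by using a more accurate predictor. Recent sample bounds for safe learning [9] count the data needed for the model while state feedback remains available. Limits on a fixed sampling period under Lipschitz uncertainty are given in [10]. For analytic models with finitely many parameters, finitely many generic exact experiments determine the input-output behavior [11]. None of these results determines how many measurements safety requires under nonparametric uncertainty.

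Uniform function approximation suggests a pessimistic answer. In dimension two or more, a certified uniform error bound decreases at best polynomially in time. A dwell-time condition of the type in [2] therefore requires on the order of $T/\log T$ measurements or more (Remark 1). However, safety does not require a uniformly accurate model. It is enough to know an input that returns the state very accurately to where it started.

In this paper, such inputs are learned with doubly exponential accuracy. A baseline controller that is safe with a margin is assumed throughout, and four results are proved.

1. For known full-row-rank control effectiveness and unknown Lipschitz drift, $\log_2T+O(1)$ exact measurements suffice. Dwell times with $\sum2^{-k}\tau_k<\infty$ are eventually attainable (Theorem 1).
2. For the same systems with small noise, unannounced outages after a calibration phase are governed by a credit. The credit is spent at rate $L$ and nearly doubles at each measurement, up to a cap set by the noise (Theorem 2).
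3. For smooth unknown systems with uniformly small-time controllable linearizations, $O(\log T)$ exact measurements reproduce any robustly safe sampled feedback law, including its response to commands received online (Theorem 3).
4. On a class of planar systems, no deterministic controller can improve the base $2$, the summability condition, or the order $\log T$ (Theorem 4).

In Theorems 1 and 3 the controller chooses when to measure. The constants involve covering numbers and can be exponentially large in the dimension. Because an exact measurement carries unboundedly many bits, the results do not conflict with data-rate bounds for invariance [12].

Several ingredients have earlier counterparts. Replaying a corrected input is the principle of repetitive control [13], and Newton-type updates are used in iterative learning control [14]. Close returns are used to find periodic motions in [15], and finite libraries of maneuvers appear in [16]. The converse is an adversary argument in the spirit of bounds on the order of root-finding methods [17]. The weights $2^{-k}$ arise from quadratic convergence, as they do in Brjuno's small-divisor condition [18].

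## II. Notation and Preliminaries

The Euclidean norm and its induced norms are denoted by $\|\cdot\|$. The symbol $C$, and the constant implied by $O(\cdot)$, may change between occurrences. These constants depend only on the data in the assumptions in force. They never depend on the horizon, the noise level, or the particular unknown dynamics.

Let $F$ be $L$-Lipschitz in $x$. Suppose $x$ and $\bar x$ solve $\dot x=F(x,u)+w$ on $[s,t]$ with the same input and with possibly different disturbances bounded by $\delta$. Grönwall's inequality gives

$$\|x(t)-\bar x(t)\|\le\big(\|x(s)-\bar x(s)\|+2\delta/L\big)e^{L(t-s)}.\tag{1}$$

## III. Problem Formulation

### A. Dynamic Model

Consider the system

$$\dot x=F(x,u)+w(t),\qquad y_k=x(t_k)+\nu_k,\tag{2}$$

where $x\in\mathbb R^n$, the input lies in a compact set $\Psi\subset\mathbb R^m$, and $\|w(t)\|,\|\nu_k\|\le\delta$ for a known $\delta\ge0$. The case $\delta=0$ is called *exact*. The initial state is known, and $t_0=0$.

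A *controller* is a deterministic rule. From the measurements up to time $t_{k-1}$, it selects the next measurement time $t_k\in(t_{k-1},\infty]$ and a measurable input on $[t_{k-1},t_k)$. Measurement times may not accumulate. The $k$th dwell time is $\Delta t_k\triangleq t_k-t_{k-1}$, and $N(T)$ is the number of measurements in $(0,T]$. The controller is *safe* on an interval if, on that interval, $u(t)\in\Psi$ and $x(t)$ lies in a given compact set $\mathcal S$.

The following assumption is used through Section V.

**Assumption 1.** The dynamics have the form $F(x,u)=f(x)+g(x)u$, where $f$ is unknown and $g$ is known. There are known positive constants $L,L_g,G,\bar F$ such that:

- $F(\cdot,u)$ is $L$-Lipschitz for each $u\in\Psi$, and $\|F\|\le\bar F$ on $\mathcal S\times\Psi$;
- $g$ is $L_g$-Lipschitz;
- for $x\in\mathcal S$, the matrix $g(x)$ has a right inverse $g^+(x)$ with $\|g^+(x)\|\le G$.

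### B. Baseline Controller

Safety is assumed to be achievable when feedback is plentiful.

**Assumption 2.** There are $h,\varepsilon\in(0,1]$ and a known baseline controller that measures at the multiples of $h$. For all admissible $w$ and $\nu_k$, it keeps the closed $\varepsilon$-balls about $x(t)$ and $u(t)$ inside $\mathcal S$ and $\Psi$, respectively.

The baseline is used as a black box. It may be a robust, adaptive, or DNN-based CBF filter for tightened constraints, provided its sampled implementation has these margins.

### C. Control Design

Suppose an input $v$ was previously applied from a state measured as $\bar y$. Suppose the present measurement $y$ satisfies $\|y-\bar y\|\le\rho$. To rejoin the earlier trajectory, $v$ is replayed with the added pulse

$$\pi(t)\triangleq\begin{cases}-g^+(y)(y-\bar y)/\sigma,&0\le t<\sigma,\\0,&t\ge\sigma,\end{cases}\qquad\sigma\triangleq G\rho/b,\tag{3}$$

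whose magnitude is at most $b$. The unknown drift acts almost equally on the two trajectories during the pulse, so the remaining error is quadratic.

**Lemma 1.** Under Assumption 1 there is $C_0\ge1$ with the following property. Let $0<C_0\rho\le b\le1$ and $\delta\le\rho^2$. Let $\bar x$ and $x$ solve (2) with $\Psi$-valued inputs $v$ and $v+\pi$. Suppose their initial states were measured as $\bar y$ and $y\in\mathcal S$, with $\|y-\bar y\|\le\rho$. Then $\sigma\le h$, $\|x-\bar x\|\le2\rho$ on $[0,\sigma]$, and

$$\|x(t)-\bar x(t)\|+2\delta\le(1-e^{-Lh})\frac{C_0\rho^2}{b}e^{Lt},\qquad t\ge\sigma.\tag{4}$$

*Proof.* Take $C_0\ge G/h$, so that $\sigma\le h\le1$. On $[0,\sigma]$ the speed of $x$ is bounded by a constant $V$. Define

$$e(t)\triangleq x(t)-\bar x(t)-(1-t/\sigma)(y-\bar y).$$

Then $\|e(0)\|\le2\delta$. Since $g(y)\pi=-(y-\bar y)/\sigma$,

$$\dot e=F(x,v)-F(\bar x,v)+(g(x)-g(y))\pi+w-\bar w.$$

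Therefore

$$\|\dot e\|\le L(\rho+\|e\|)+L_g(\delta+V\sigma)b+2\delta.$$

Each of $\delta$, $\sigma\rho$, and $\sigma^2b$ is at most $C\rho^2/b$. Grönwall's inequality thus gives $\|e\|\le C\rho^2/b$ on $[0,\sigma]$, with $C$ independent of $C_0$. After time $\sigma$ the inputs agree and (1) applies. Both claims follow for sufficiently large $C_0$. ∎

A *lap* is the input and trajectory between two measurement times at least $h$ apart. Its *gap* is the distance between those two measurements. Suppose a lap of duration $P$ has just ended, and take the present time as $0$. The next lap has a duration $P'$ that is a positive integer multiple of $P$, and it uses

$$u(t)=u(t-P)+\pi(t),\qquad0\le t<P'.\tag{5}$$

In (3), $\bar y$ and $y$ are the first and last measurements of the old lap. The only new measurement is taken at time $P'$.

**Lemma 2.** Let the old lap have gap at most $\rho$. Suppose $\rho$, $b$, $\delta$, and $y$ satisfy the conditions of Lemma 1, and the inputs lie in $\Psi$. Then the new lap has gap at most

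$$\rho'\triangleq C_0\rho^2e^{LP'}/b.\tag{6}$$

Each of its states is within $2\rho+\rho'$ of a state of the old lap. Each of its input values is within $b$ of an input value of the old lap.

*Proof.* Apply Lemma 1 with $\bar x(t)=x(t-P)$ and $v(t)=u(t-P)$. Sum (4) over $t=P,2P,\dots,P'$. Because $P\ge h$, the geometric sum is at most $\rho'$, which bounds the gap.

For any $t\in(0,P']$, telescope in the same way back to the old lap. At most one term has its argument in $[0,\sigma)$, and that term is at most $2\rho$. The claim about the inputs follows from (5). ∎

## IV. Safety Analysis

The recursion (6) converges only if the first gap is exponentially small in the lap duration. Recurrence alone does not give such a gap, so one lap is first repeated with frequent measurements. Let $\beta\triangleq\varepsilon/4$.

**Lemma 3.** Under Assumptions 1 and 2 there are constants $M$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. An initial phase with at most $2M$ measurements ends with a lap, numbered $0$, of duration $P_0\in[h,Mh]$. Let laps $k=1,2,\dots$ be generated by (5) with $b_k=2^{-k}\beta$. Let their durations form a finite or infinite sequence, each a multiple of the preceding one, such that

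$$\sum_{k\ge1}2^{-k}P_k\le2P_0.\tag{7}$$

Then there are known numbers $\rho_k\le\exp(-2^k)$ such that lap $k$ has gap at most $\rho_k$, provided $\delta\le\rho_j^2$ for all $j<k$. Through the end of that lap, every state is within $\varepsilon/2$ of a baseline state, and every input is within $2\beta$ of a baseline input.

*Proof.* Let $C_1\triangleq C_0e^{Lh}/\beta$ and $\rho_A\triangleq e^{-K}/C_1$, where $K\ge1$ is chosen below. Let $M$ be the largest number of points of $\mathcal S$ whose pairwise distances exceed $\rho_A$. Run the baseline until a measurement falls within $\rho_A$ of an earlier one. This takes at most $M$ steps and gives a lap of duration $P_0=ih$ with $1\le i\le M$.

Replay this lap once, measuring every $h$ time units. At each sample, apply (3) with $b=\beta$ against the corresponding sample of the old lap. By Lemma 1, each step replaces the mismatch bound $\rho$ by $C_1\rho^2$. After $i$ steps the bound is $e^{-K2^i}/C_1$. The old lap ended where the new one began, so the final mismatch is the new gap. Since $2^i\ge2i$, this gap is at most $\rho_0\triangleq e^{-2Ki}$. The new lap is lap $0$, and it stays within $2\rho_A$ of the baseline lap.

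Define $\rho_k\triangleq C_0\rho_{k-1}^2e^{LP_k}/b_k$ and $C_2\triangleq\sum_{k\ge1}2^{-k}\ln(C_0/b_k)$. Taking logarithms and using (7),

$$2^{-k}\ln\frac1{\rho_k}=2Ki-\sum_{j=1}^k2^{-j}\Big(LP_j+\ln\frac{C_0}{b_j}\Big)\ge2Ki-2Lhi-C_2.$$

If $K\ge2Lh+C_2$, the right side is at least $K$, so $\rho_k\le\exp(-K2^k)$. Increase $K$ until this bound implies

$$C_0\rho_{k-1}\le b_k\ \text{ for all }k,\qquad2\rho_A+3\sum_{k\ge0}\rho_k\le\varepsilon/2.$$

The choice of $K$ does not depend on $M$. Finally, choose $\delta_0\le\varepsilon/4$ below the squares of the finitely many mismatch bounds that can occur in the initial phase.

Lemma 2 now applies inductively. The state deviations sum to at most $\varepsilon/2$, and the pulse magnitudes sum to at most $2\beta$. Thus all measurements lie in $\mathcal S$ and all inputs lie in $\Psi$, as Lemmas 1 and 2 require. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\delta=0$.

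(a) For every $T\ge2$ there is a controller that is safe on $[0,T]$ with $N(T)\le\log_2T+C$.

(b) If positive numbers $\tau_k$ satisfy

$$\sum_{k\ge1}2^{-k}\tau_k<\infty,\tag{8}$$

there is a controller that is safe for all time and has $\Delta t_k\ge\tau_k$ for all sufficiently large $k$.

(c) A single controller is safe for all time and has $N(T)\le\log_2T+2\log_2\log_2T+C$ for every $T\ge2$.

*Proof.* By Lemma 3, every choice of lap durations allowed there is safe.

For (a), let $k=\lceil\log_2(T/h)\rceil$. Take $P_j=P_0$ for $j<k$ and $P_k=2^kP_0\ge T$. Then (7) holds, and at most $2M+k$ measurements are used.

For (b), let $\tau'_k\triangleq\max_{j\le k+2M}\tau_j$. Bounding the maximum by a sum shows that $\sum2^{-k}\tau_k'<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}2^{1-k}\tau'_k\le h$. Set $P_k=P_0$ for $k<k_0$. For $k\ge k_0$, let $P_k$ be the smallest of $P_0,2P_0,4P_0,\dots$ that is at least $\tau'_k$. Each duration divides the next, and $P_k\le P_0+2\tau'_k$, so (7) holds. Lap $k$ is a single dwell interval with index at most $k+2M$, which proves the claim.

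For (c), take $\tau_k=2^k/k^2$ in (b). If $N(T)=k$ exceeds a fixed constant, then $2^k/k^2\le T$. Hence $k\le C\log_2T$, and substitution into $k\le\log_2T+2\log_2k$ gives the bound. ∎

**Remark 1.** Theorem 1 cannot be obtained by improving the uniform bound $\Delta_U$ in [2]. Let $n\ge2$. A trajectory of length $O(T)$ misses some ball in $\mathcal S$ of radius $T^{-1/(n-1)}/C$, as the volume of a tube around the trajectory shows. If the prior bounds on $f$ have any slack, a bump in that ball with height proportional to its radius cannot be detected. Thus any valid uniform error bound at time $T$ is at least of order $T^{-1/(n-1)}$. A dwell time logarithmic in $1/\Delta_U$ is then $O(\log T)$.

## V. Safety Under Noise and Unannounced Loss of Feedback

Noise limits the accuracy of a lap, but the doubling persists up to that limit. The next theorem also allows measurements to fail without warning.

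**Theorem 2.** Suppose Assumptions 1 and 2 hold. There is a constant $c$ such that, for all sufficiently small $\delta>0$, the following controller exists. It first calibrates safely, using at most $\log_2\ln(1/\delta)+C$ measurements. It then requests a measurement every $P_0\le C$ time units, and any of these requests may fail.

Let a credit $A$ start at $\ln(1/\delta)-c$ when calibration ends and evolve according to

$$\dot A=-L,\qquad A^+=\min\{2A,\ln(1/\delta)\}-c\quad\text{at each successful request}.\tag{9}$$

The controller is safe as long as $A\ge c$. In particular:

(a) Starting from full credit, it survives an outage of length $L^{-1}(\ln(1/\delta)-2c)$.

(b) It can be kept safe forever by periodic measurements whose period is at least $(2L)^{-1}\ln(1/\delta)-C$.

*Proof.* Use Lemma 3 with $P_k=P_0$ until $\rho_k\le\sqrt\delta$. This takes at most $\log_2\ln(1/\delta)+C$ measurements. Apply Lemma 2 once more with $\rho=\sqrt\delta$, $b=\beta$, and $P'=P_0$. The result is a reference lap $\bar x$ with $\|\bar x(P_0)-\bar x(0)\|\le C\delta$. For small $\delta$, it lies within $5\varepsilon/8$ of the baseline states. Its inputs are within $3\beta$ of the baseline inputs.

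The reference input is then replayed on every lap, and a request is made at the start of each lap. If the request succeeds, the pulse (3) is added for that lap only. The pulse is computed against the first measurement of the reference lap, with $b=\beta$ and $\rho=\max\{e^{-A},\sqrt\delta\}$, using the value of $A$ before the jump.

Let $d$ and $d'$ be the distances from the state to $\bar x(0)$ at the start and end of a lap. If the request fails, (1) gives $d'\le e^{LP_0}d+C\delta$. Since $P_0\ge h$, there is a constant $C_3\ge2$ such that

$$d'+C_3\delta\le e^{LP_0}(d+C_3\delta).\tag{10}$$

It is claimed that $d+C_3\delta\le e^{-A}$ just before every request, as long as $A$ has remained at least $c$. This holds initially for large $c$, and (10) preserves it over a lap with a failed request. At a successful request, the measured mismatch is at most $d+2\delta\le\rho$. For large $c$ and small $\delta$, Lemma 1 applies and gives

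$$d'+C_3\delta\le C\rho^2\le e^c\rho^2=e^{-A^+}.$$

The credit decreases during the lap, so the claim follows.

On a lap that begins with $A\ge c$, the distance from $\bar x$ is at most $C\max\{e^{-c},\sqrt\delta\}$, by (1) or Lemma 1. This is at most $\varepsilon/8$ for large $c$ and small $\delta$. The inputs are within $4\beta=\varepsilon$ of baseline inputs. Hence the lap is safe and its measurements lie in $\mathcal S$.

Part (a) follows from (9). For (b), take as the period the largest multiple of $P_0$ not exceeding $L^{-1}(\tfrac12\ln(1/\delta)-c)$. Then $A\ge\tfrac12\ln(1/\delta)\ge c$ before each measurement, and each measurement restores full credit. ∎

## VI. Unknown Control Effectiveness and Higher Relative Degree

The preceding controllers settle near a periodic motion. In this section the original task is retained, and Assumption 1 is replaced by smoothness and controllability. The dynamics need not be affine in the input.

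**Assumption 3.** The function $F$ is unknown. For a known integer $r\ge1$, it and its derivatives up to order $8r+1$ are continuous and have known bounds. There are known $G,\bar\sigma>0$ with the following property. For $x\in\mathcal S$, $a\in\Psi$, and $0<\sigma\le\bar\sigma$, consider the linearization along the solution from $x$ with constant input $a$. It can be steered in time $\sigma$ from zero to any unit vector by an input of magnitude at most $G\sigma^{-r}$.

**Remark 2.** Only the bounds near $\mathcal S\times\Psi$ matter, since $F$ can be cut off elsewhere. The controllability condition holds for $q^{(r)}=f(x)+g(x)u$, where $x=(q,\dots,q^{(r-1)})$, if $g$ has a bounded right inverse near $\mathcal S$. Indeed, the variation of $q$ can be taken to be a Hermite interpolating polynomial, and the linearized equation can then be solved for the input. Fully actuated Euler–Lagrange systems are the case $r=2$.

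The following lemma steers the state to a lattice point during a single sampling interval, with no earlier data.

**Lemma 4.** Suppose Assumption 3 holds, $\delta=0$, and $h,\varepsilon\in(0,1]$. There is a lattice $\Lambda\subset\mathbb R^n$ with the following property. Suppose every input within $\varepsilon/2$ of a constant $a$ lies in $\Psi$ and keeps the state in $\mathcal S$ on $[0,h]$. Then, for any $\eta\in(0,1/3]$, a controller using such an input can name $\xi\in\Lambda$ with $\|x(h)-\xi\|\le\eta$. It uses at most $C(1+\ln\ln(1/\eta))$ measurements.

*Proof.* Let $D\triangleq8r$. Fix a piecewise constant probe $v_*:[0,1]\to\mathbb R^m$ with $\|v_*\|\le1$. Let each component have $D+1$ jumps in $(0,1)$, with no two components jumping together. For a vector polynomial $p$ and a matrix polynomial $Q$, both of degree less than $D$, consider

$$p(t)+\int_0^tQ(t,s)v_*(s)\,ds,\qquad0\le t\le1.\tag{11}$$

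Suppose (11) vanishes identically. Across a jump of component $i$ at $t_*$, the polynomial pieces of (11) differ by a nonzero multiple of $\int_{t_*}^tQ_i(t,s)\,ds$, where $Q_i$ is column $i$. This integral has degree at most $D$ in $t_*$, and it vanishes for all $t$ at $D+1$ values of $t_*$. Hence $Q=0$, and then $p=0$. By finite dimensionality, a fixed linear map recovers $(p,Q)$ from the values of (11) at finitely many fixed times in $(0,1]$.

Let $\sigma_{j+1}\triangleq\sigma_j^{5/4}$ and $\alpha_j\triangleq\sigma_j^{4r}$. Take $\sigma_0\le\min\{\bar\sigma,h/3\}$ small enough that $3\sigma_{j+1}\le\sigma_j$. The constants in the estimates for a single stage do not depend on $\sigma_0$. Choose $\Lambda$ so that every point of $\mathbb R^n$ is within $\alpha_0$ of it.

Stage $j$ occupies $[h-3\sigma_j,h]$. It probes during the first third, corrects during the second, and applies $a$ during the last. The next stage, if there is one, takes place within that last third.

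Fix a stage, drop its index, and rescale its time interval to $[0,3]$. Let $\bar x$ be the solution obtained by applying $a$ from the start of the stage. Linearize about $\bar x$. Then replace $\bar x$ and the impulse response of the linearization by Taylor polynomials of degree less than $D$. Under the input $a+v$, this gives

$$x(t)=p(t)+\int_0^tQ(t,s)v(s)\,ds+O\big(\sigma^D+\|v\|_\infty^2\big),\tag{12}$$

where $\sigma^D=\alpha^2$. Apply $v=\alpha v_*$ on $[0,1]$ and measure at the fixed times found above. This recovers $(p,\alpha Q)$ with error $O(\alpha^2)$. The resulting estimates $\hat p$ and $\hat Q$ thus have errors $O(\alpha^2)$ and $O(\alpha)$, respectively.

Without a correction, the predicted endpoint is

$$\hat x\triangleq\hat p(3)+\alpha\int_0^1\hat Q(3,s)v_*(s)\,ds.$$

In stage $0$, choose $\xi\in\Lambda$ within $\alpha$ of $\hat x$. In later stages, keep $\xi$ and assume inductively that $\|\bar x(3)-\xi\|\le\alpha$. In both cases $\|\hat x-\xi\|\le C\alpha$.

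The state $\bar x(1)$ lies in $\mathcal S$, and the transition matrix over the last third has a bounded inverse. By Assumption 3, the linearized map from inputs on $[1,2]$ to the endpoint has a right inverse of norm at most $C\sigma^{-r}$. Its estimate $v\mapsto\int_1^2\hat Q(3,s)v(s)\,ds$ differs from it by $O(\alpha)$ in norm. Since $\alpha\sigma^{-r}=\sigma^{3r}$ is small, the estimate also has a right inverse of norm at most $C\sigma^{-r}$.

The controller can therefore select a correction on $[1,2]$, of magnitude at most $C\alpha\sigma^{-r}$, that moves the predicted endpoint to $\xi$. If $a$ is applied thereafter, (12) shows that the true endpoint misses $\xi$ by at most

$$C\alpha_j^2\sigma_j^{-2r}=C\sigma_j^{6r}\le\sigma_j^{5r}=\alpha_{j+1}$$

for small $\sigma_0$. This is the induction hypothesis for the next stage.

All probes and corrections have disjoint supports and magnitude at most $C\sigma_0^{3r}\le\varepsilon/2$. Each stage uses a fixed number of measurements, and $\ln(1/\alpha_j)=(5/4)^j\ln(1/\alpha_0)$. Stopping when $\alpha_{j+1}\le\eta$ gives the stated count. ∎

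Consider a sampled feedback law that produces a value $\kappa_i$ at time $ih$. The value may depend on state estimates $\xi_0,\dots,\xi_i$ and on any external commands received so far. An execution is *$\varepsilon$-accurate* if, for each $i$,

$$\|\xi_i-x(ih)\|\le\varepsilon,\qquad\|u(t)-\kappa_i\|\le\varepsilon\quad\text{on }[ih,(i+1)h).$$

The controller below receives the same commands as the law.

**Theorem 3.** Suppose Assumption 3 holds and $\delta=0$. Suppose the $\varepsilon$-ball about each $\kappa_i$ lies in $\Psi$, and the state remains in $\mathcal S$ as long as the execution is $\varepsilon$-accurate. Then there is a controller whose execution is $\varepsilon$-accurate, and hence safe, for all time. For every sequence of commands, it satisfies

$$N(T)\le C\ln T\qquad\text{for all }T\ge2.$$

*Proof.* Let $\mathcal A$ be a finite $\varepsilon/2$-dense subset of $\Psi$, let $L$ bound $\|\partial F/\partial x\|$, and set $\xi_0=x(0)$. At step $i$, choose $a_i\in\mathcal A$ within $\varepsilon/2$ of $\kappa_i$.

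Divide the steps into epochs, where epoch $j\ge0$ has $I_j\triangleq2^{2^j}$ steps. Set $\eta_j\triangleq\varepsilon(1+2e^{Lh})^{-I_j}$. Each epoch starts with an empty table and proceeds as follows.

- At its first step, use Lemma 4 with $a=a_i$ and $\eta=\eta_j$. Let $\xi_{i+1}$ be the named lattice point, and record nothing.
- At a later step, if $(\xi_i,a_i)$ is not in the table, do the same. Record the applied input and $\xi_{i+1}$ under that pair.
- Otherwise, replay the recorded input without measuring, and take the recorded lattice point as $\xi_{i+1}$.

Suppose all estimates produced so far in the epoch have error at most $E$, where $E\ge\eta_j$. A replay starts within $2E$ of the state from which it was recorded. Its endpoint error is therefore at most $2e^{Lh}E+\eta_j\le(1+2e^{Lh})E$. A step that uses Lemma 4 has error at most $\eta_j$. By induction, every error in the epoch is at most $\varepsilon$. Every input within $\varepsilon/2$ of $a_i$ is within $\varepsilon$ of $\kappa_i$. Thus the execution remains $\varepsilon$-accurate, and the hypothesis of Lemma 4 holds at each step.

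Every lattice point that occurs is within $\varepsilon$ of $\mathcal S$, so the table size is bounded by a constant. Epoch $j$ therefore uses at most $C(1+\ln\ln(1/\eta_j))\le C2^j$ measurements. If epoch $J\ge1$ has begun by time $T$, then $T\ge hI_{J-1}$, so $2^J\le2\log_2(T/h)$. Summing over $j\le J$ proves the bound. ∎

## VII. Necessary Dwell-Time Conditions

### A. An Unstable Circulating System

Fix $\iota\in(0,1/4]$ and an integer $s\ge1$, and let $R\triangleq10/\iota$. In the plane, let $z\triangleq\|x\|-R$. Let $\theta$ be $R$ times the polar angle, counted continuously, so that one revolution is $\ell\triangleq2\pi R$. Consider

$$F(x,u)=(1+u_1)\frac{Jx}{R}+\big(\operatorname{sat}(z)+p(x)+u_2\big)\frac{x}{\max\{\|x\|,R/2\}},\tag{13}$$

where $J$ is rotation by $\pi/2$ and $\operatorname{sat}$ clips its argument to $[-2,2]$. Let $\mathcal S=\{|z|\le1\}$, $\Psi=[-\frac12,\frac12]\times[-2,2]$, and $x(0)=(R,0)$. The unknown scalar function $p$ belongs to the class $\mathcal P_s$ of $C^s$ functions whose derivatives of orders $0,\dots,s$ have norm at most $\iota$. For a radial disturbance $w_r$, the dynamics on $\mathcal S$ are

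$$\dot\theta=1+u_1,\qquad\dot z=z+p(x)+u_2+w_r.\tag{14}$$

Assumption 1 holds with $L=1+\iota+10/R=1+2\iota$. Assumption 3 holds with $r=1$ when $s=9$, after a cutoff away from $\mathcal S\times\Psi$.

For a baseline, take $h=\varepsilon=1/100$, $\delta\le1/100$, and the sampled law $u=(0,-2z)$, with $u_2$ clipped to $[-\frac32,\frac32]$. While $|z|\le\frac12$, an $\varepsilon$-accurate execution satisfies $|\dot z+z|\le\frac14+\delta+8h+3\varepsilon<\frac12$. Hence $|z|\le\frac12$ for all time. Assumption 2 and the hypotheses on the law in Theorem 3 therefore hold.

### B. Lower Bounds

For a finite horizon $T$, the last dwell interval is understood to end at $T$.

**Theorem 4.** Let $0\le\delta\le1/4$ and $2\le T\le\infty$. Suppose a controller for (13) is safe up to time $T$ for every $p\in\mathcal P_s$ and every admissible disturbance. Then there are such a $p$ and disturbance for which, even with $\nu_k=0$,

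$$\sum_k(s+1)^{-k}\Delta t_k\le C.\tag{15}$$

In particular, $N(T)\ge\log_{s+1}T-C$ for finite $T$. If also $s=1$ and $\delta>0$, then

$$N(T)+1\ge\frac{2(1-\iota)T}{\ln(1/\delta)+C\ln T}.\tag{16}$$

The constants depend only on $\iota$ and $s$.

*Proof.* The drift is constructed one measurement at a time. After each measurement, a small region just ahead of the state is kept unvisited, so the drift there can still be changed.

*Clearance.* On a safe trajectory, $\frac12\le\dot\theta\le\frac32$ and $|\dot z|\le4$. The trajectory is therefore the graph of an $8$-Lipschitz function $Z(\theta)$. Extend this function by $Z(\theta)=\theta$ for $\theta\le0$. Write $\theta_k=\theta(t_k)$ and $z_k=z(t_k)$. Numbers $c_k\in(0,1]$ will be constructed such that

$$|Z(\theta_k)-Z(\theta_k-j\ell)|\ge c_k\qquad\text{for all integers }j\ge1.\tag{17}$$

They satisfy $c_0=1$ and, with $\lambda\triangleq1-\iota$ and a large constant $C_4$,

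$$c_k=\frac{\big(c_{k-1}^{s+1}+\delta\,\mathbf 1_{\{\Delta t_k\ge1\}}\big)e^{\lambda\Delta t_k}}{C_4k^2(1+t_k)}.\tag{18}$$

Start with $p_0=0$. Suppose $p_{k-1}$ and the disturbance up to $t_{k-1}$ have been fixed. The controller now selects $t_k$ and its input on $[t_{k-1},t_k)$. By (14), these choices determine $\theta(t)$ on that interval, independently of $p$ and $w_r$. Put $d\triangleq c_{k-1}/32$.

*Short intervals.* Suppose $\theta_k-\theta_{k-1}\le d$. Keep $p_k=p_{k-1}$ and use no disturbance. The distances in (17) decrease by at most $16d$, so they remain at least $c_{k-1}/2$. Also $\Delta t_k\le1/16$. Thus (17) holds with the value (18) when $C_4\ge3$.

*Long intervals.* Suppose $\theta_k-\theta_{k-1}>d$. Fix a smooth function $\chi\ge0$ that is supported in $(0,1)\times(-9,9)$ and positive on $[\frac13,\frac23]\times[-8,8]$. Define a bump in the plane by

$$\varphi\triangleq d^s\chi\Big(\frac{\theta-\theta_{k-1}}d,\frac{z-z_{k-1}}d\Big),$$

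with $\theta$ read modulo $\ell$. Scale $\chi$, independently of $d$, so that the derivatives of $\varphi$ of orders $0,\dots,s$ have norm at most $\iota/2$.

By (17), every earlier passage through the angular sector of this bump has $|z-z_{k-1}|\ge c_{k-1}-8d=24d$. Hence $\varphi$ vanishes on the entire past trajectory.

For $a\in[0,1]$, use the drift $p_{k-1}+ak^{-2}\varphi$, and set $w_r=a\delta$ on the new interval. These drifts lie in $\mathcal P_s$ because $\sum k^{-2}<2$. They all give the same past measurements, so the controller makes the same choices for each. Denote the resulting radial coordinate by $z^a$. All these trajectories are safe.

For $a'>a$, the difference $\zeta\triangleq z^{a'}-z^a$ satisfies $\zeta(t_{k-1})=0$ and

$$\dot\zeta=(1+\omega(t))\zeta+(a'-a)\big(k^{-2}\varphi(\theta,z^a)+\delta\big),\qquad|\omega(t)|\le\iota.\tag{19}$$

Thus $\zeta\ge0$, and $e^{-\lambda t}\zeta(t)$ is nondecreasing. The trajectory crosses the middle third of the sector within one time unit of $t_{k-1}$. The crossing lasts at least $2d/9$, and during it $|z^a-z_{k-1}|\le8d$, so $\varphi\ge d^s/C$. If $\Delta t_k\ge1$, the disturbance also acts throughout that first time unit. Variation of constants gives

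$$\zeta(t_k)\ge\mu(a'-a),\qquad\mu\triangleq\frac{8\big(c_{k-1}^{s+1}+\delta\,\mathbf 1_{\{\Delta t_k\ge1\}}\big)e^{\lambda\Delta t_k}}{C_4k^2},$$

for sufficiently large $C_4$. Safety at $a=0$ and $a=1$ forces $\mu\le2$. The same estimate at intermediate times rules out $t_k=\infty$. The value (18) equals $\mu/(8(1+t_k))$ and is at most $1$.

It remains to choose $a$. A revolution takes more than one time unit, and $e^{-\lambda}\le\frac12$. At every earlier passage through the angle $\theta_k$, the value of $\zeta$ is therefore at most $\zeta(t_k)/2$. For passages before $t_{k-1}$ it is zero. Consequently, each function

$$a\mapsto Z^a(\theta_k)-Z^a(\theta_k-j\ell)$$

has difference quotients at least $\mu/2$. Its absolute value is less than $c_k$ on a set of measure at most $4c_k/\mu$.

Only indices with $\theta_k-j\ell>-2$ can violate (17), and there are at most $1+t_k$ of them. The excluded values of $a$ thus have total measure at most $\frac12$. Choose any other value, and let it define $p_k$ and the disturbance.

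The sequence $p_k$ either terminates or converges in $C^s$ to an element of $\mathcal P_s$. Later bumps vanish on earlier parts of the trajectory, so the final drift produces the constructed execution.

*Counting.* Let $A_k\triangleq\ln(1/c_k)\ge0$ and $H_k\triangleq\ln(C_4k^2(1+t_k))$. By (18),

$$A_k\le(s+1)A_{k-1}-\lambda\Delta t_k+H_k,\qquad A_0=0.$$

Dividing by $(s+1)^k$ and summing gives

$$\lambda\sum_{j\le k}(s+1)^{-j}\Delta t_j\le\sum_{j\le k}(s+1)^{-j}H_j.$$

Now use $\ln(1+t)\le\lambda t/4+C$ and $\sum_{j\le k}(s+1)^{-j}t_j\le2\sum_{j\le k}(s+1)^{-j}\Delta t_j$. The right side is at most $C$ plus half of the left side, which proves (15). For finite $T$ there are at most $N(T)+1$ intervals, so $T\le C(s+1)^{N(T)+1}$.

For (16), let $s=1$, $E\triangleq\frac12\ln(1/\delta)$, and $\hat A_k\triangleq\min\{A_k,E\}$. If $\Delta t_k\ge1$, then (18) gives $A_k\le2\hat A_{k-1}-\lambda\Delta t_k+H_k$. Hence

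$$\lambda\Delta t_k\le\hat A_{k-1}-\hat A_k+E+H_k.$$

This also holds when $\Delta t_k<1$, because its right side is at least $H_k\ge1$. If $N(T)\le T$, then $H_k\le C\ln T$, and summation gives (16). If $N(T)>T$, then (16) is immediate for large $C$. ∎

**Remark 3.** For (13) with $s=1$ and $\delta=0$, Theorems 1 and 4 determine the worst-case number of measurements to be $\log_2T+O(1)$. They also show that (8) is necessary and sufficient for dwell times $\tau_k$ to be eventually attainable for every drift in the class. Taking $s=9$ shows that the order in Theorem 3 is optimal.

**Remark 4.** Even if $p=0$ is known, the disturbances $w_r=\pm\delta$ separate two trajectories by $2\delta(e^t-1)$. No outage longer than $\ln(1+1/\delta)$ can then be guaranteed safe. Since $L=1+2\iota$ can be arbitrarily close to $1$, the coefficient $1/L$ in Theorem 2(a) cannot be improved in general, even with a perfect model. By (16), the coefficient $1/(2L)$ in Theorem 2(b) cannot be improved in general for unknown drift, on horizons with $T/\ln(1/\delta)\to\infty$ and $\ln T=o(\ln(1/\delta))$.

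## VIII. Conclusion

Given a baseline controller with margins, the feedback needed for safety is logarithmic in the horizon when the system is time-invariant, noise-free, and controllable in the sense of Assumption 1 or 3. For fully actuated systems with known control effectiveness and unknown Lipschitz drift, each additional measurement doubles the attainable horizon, and no larger factor is possible in the worst case. Under noise, the same doubling gives a dwell-time rule for unannounced outages. These rates come from calibrating inputs that are later replayed, and they cannot be reached through a uniform model-error bound. The optimal base for smoother dynamics or higher relative degree remains open, as does a sharp noisy counterpart of Theorem 3.
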